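# Inverse Ackermann expressivity in shallow neural networks through winner-take-all competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** One hidden layer of $N$ sigmoidal neurons can stretch a simple curve to a length at most proportional to $N$. We ask whether the same holds for global curvature, the length of the curve under the Gauss map. It does not, and it fails by an inverse Ackermann factor. For an analytic input curve, the largest curvature of a $\tanh$ layer is linear in $N$ if and only if the curve lies on a line. For a quarter circle and nonnegative weights it is exactly $\Theta(N\alpha(N))$. For the full circle and arbitrary weights it lies between $cN\alpha(N)$ and $CN2^{\alpha(N)}$. The upper bounds come from a dimension-free inequality, which controls the curvature of any curve by how often its fastest coordinate can change. The inequality also gives a sharp rule of signs for Gaussian sums of arbitrary functions.

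## 1 Introduction

A useful way to measure the complexity of a neural representation is to follow a curve through the network. Poole et al. [1] did this with two quantities: the Euclidean length $\mathcal L^E$ of the image, and its length $\mathcal L^G$ under the Gauss map, which records how far the tangent turns. In wide random networks in the chaotic phase, they found that both grow exponentially with depth.

For a shallow network they proved that $\mathcal L^E\le N(1+s_0)R$ for all weights. Here $R$ is the range of the monotone nonlinearity, and $s_0$ bounds the sign changes of any projection of the input velocity. Their supplement names curvature as a second target, but bounds only length. A length bound does not control curvature, because a curve can turn many times over a very short distance. This leaves a basic question: *is the global curvature of a shallow network, like its length, at most linear in the width?*

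Existing tools do not decide this. Fewnomial theory [2], applied to networks as in [3], gives bounds of the form $2^{O(N^2)}$. Lezeau and Lotz [4] obtain polynomial bounds for the Gauss maps of shallow decision boundaries, but for rational weights and with constants that depend on their size. Curvature also equals, up to a factor $\pi$, the expected number of zeros of a Gaussian sum [5]. Such expectations have been bounded for sums of monomials [6], and in terms of the logarithmic variation of the summands [7]. The variation of our summands is not bounded uniformly in the weights.

Here we answer the question by connecting Riemannian geometry to Davenport–Schinzel sequences [8, 9, 10]. Let $\mathcal M(N)$ be the supremum of $\mathcal L^G$ over $\tanh$ layers of width $N\ge2$, and let $\alpha$ be the inverse Ackermann function. We prove the following.

| Input curve | Weights | $\mathcal M(N)$ |
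|---|---|---|
| line | arbitrary | $\Theta(N)$ |
| quarter circle | nonnegative | $\Theta(N\alpha(N))$ |
| circle | arbitrary | $\Omega(N\alpha(N))$ and $O(N2^{\alpha(N)})$ |
| analytic, not on a line | arbitrary | $\Omega(N\alpha(N))$ and $N2^{\alpha(N)^{O(1)}}$ |

The first two rows are sharp up to constants. We do not close the inverse Ackermann gaps in the last two. Complete proofs are in the Supplementary Material (SM).

## 2 A winner-take-all theory of global curvature

Let $\mathbf x^0(\theta)$ be an input curve, with $\theta$ in an interval. Put $\mathbf h=\mathbf W\mathbf x^0+\mathbf b$ and $\mathbf x^1=\phi(\mathbf h)\in\mathbb R^N$. The hidden curve has velocity $v_i=\phi'(h_i)h_i'$, where primes on functions of $\theta$ denote $\partial_\theta$. For any locally Lipschitz $\mathbf v$, define

$$
\mathcal L^G(\mathbf v)=\int_{\{\mathbf v\ne0\}}\|\hat{\mathbf v}'\|\,d\theta,\qquad \hat{\mathbf v}=\mathbf v/\|\mathbf v\|. \tag{1}
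$$

By the Crofton formula [5], a standard Gaussian readout of $\mathbf x^1$ has on average $\mathcal L^G/\pi$ critical points in $\{\mathbf v\neq0\}$.

When one neuron moves much faster than all the others, the tangent points along its axis. When another neuron takes over, the tangent turns through a right angle. Our first result shows that counting such events controls all curvature, even when many neurons have comparable speeds.

Choose a set $A$ of neurons and gains $g_i>0$. Neuron $i\in A$ *wins* at $\theta$ if $g_i|v_i(\theta)|>g_j|v_j(\theta)|$ for every other $j\in A$. The *turnover* is the supremum of the $n$ for which there are points $\theta_0<\dots<\theta_n$, each with a winner, such that consecutive winners differ.

**Theorem 1.** *Let $\mathbf v$ be locally Lipschitz. Suppose that, for every $A$ and all gains, the turnover is at most $\beta|A|$. Then $\mathcal L^G(\mathbf v)\le1600\,\beta N$.*

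The constant does not depend on $N$. This matters, because a logarithmic loss would hide the effect we want to measure.

Turnover is a combinatorial quantity. Let $\lambda_s(n)$ be the greatest length of a sequence on $n$ symbols with no equal neighbours and no alternating subsequence $abab\dots$ of length $s+2$. It is known [8, 9, 10] that

$$
\lambda_2(n)=2n-1,\quad \lambda_3(n)=\Theta(n\alpha(n)),\quad \lambda_4(n)=\Theta(n2^{\alpha(n)}),\quad \lambda_s(n)\le n2^{O_s(\alpha(n)^s)}. \tag{2}
$$

We use $\alpha(n)=\min\{k:A_k(k)\ge n\}$. Here $A_1(m)=2m$, and $A_k(m)$ is the $m$-fold iterate of $A_{k-1}$ applied to $1$.

**Theorem 2.** *Let $s\ge1$. Suppose that $|v_i|-g|v_j|$ changes sign at most $s$ times, for all $i\ne j$ and all $g>0$. Then*

$$\mathcal L^G(\mathbf v)\le3200\,\lambda_s(N).$$

*For every $s$ and $N$, the supremum of $\mathcal L^G$ under this hypothesis is at least $\frac\pi2(\lambda_s(N)-1)$.*

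Theorem 2 is a rule of signs for random sums. Information about *pairs* of functions bounds the expected number of zeros of a Gaussian combination of all $N$, with arbitrary variances. Adding up the planar projections of the curve would give only $O(sN^2)$.

## 3 Shallow networks cannot achieve much more than linear curvature

**Theorem 3.** *The following bounds hold for all weights and biases allowed in each case. They are unchanged if each neuron is multiplied by an arbitrary gain.*

1. *If $\phi=\tanh$ and the input is a line, then $\mathcal L^G\le CN$.*
2. *If $\phi=\tanh$, the input is the quarter circle $(\sin\theta,-\cos\theta)$, $0\le\theta\le\pi/2$, and $\mathbf W$ has nonnegative entries, then $\mathcal L^G\le CN\alpha(N)$.*
3. *If $\phi=\tanh$ and the input is a circle, then $\mathcal L^G\le CN2^{\alpha(N)}$.*
4. *If $\phi$ is Pfaffian on $\mathbb R$ and $\mathbf x^0$ is analytic on a compact interval, then $\mathcal L^G\le3200\,\lambda_s(N)$, where $s$ depends only on $\phi$ and $\mathbf x^0$.*

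*Here $C$ is an absolute constant.*

Part 4 covers $\tanh$, erf, softplus and GELU. Part 3 supplies the shallow side of the curvature comparison in [1]. There, a circle propagated through $D$ chaotic layers has $\mathcal L^G$ of order $\chi_1^{D/2}$ at infinite width, with $\chi_1>1$. A single hidden layer can match this only if $N2^{\alpha(N)}\gtrsim\chi_1^{D/2}$, however its weights are chosen.

The hypothesis of the length bound in [1] would not suffice here. Consider the curve $(\theta,F(\theta))$ on $[-T,0]$, where $F(\theta)=\int_{-\infty}^\theta e^{2t+\sin t}\,dt$. It is convex, so $s_0=1$. For two $\tanh$ neurons with $\mathbf W=\mathbf I$ and $\mathbf b=0$,

$$
v_2/v_1=\big(\tfrac14+o(1)\big)e^{\sin\theta}\qquad(\theta\to-\infty).
$$

Thus $\mathcal L^G\to\infty$ as $T\to\infty$, while $N$, $s_0$ and $R$ stay fixed.

## 4 Curved inputs acquire superlinear curvature with width

The inverse Ackermann function in Theorem 3 is not an artifact of the proof.

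**Theorem 4.** *Let $\phi=\tanh$, and let $\mathbf x^0$ be an analytic curve not contained in a line. There is an absolute $c>0$ such that*

$$\mathcal M(N)\ge cN\alpha(N)\qquad\text{for all }N\ge2.$$

*On the quarter circle this holds with nonnegative weights. Every nonconstant analytic curve has $\mathcal M(N)\ge\frac\pi2(N-1)$.*

An analytic curve on a compact interval that lies on a line consists of finitely many monotone passes along it. Theorems 3 and 4 therefore give a dichotomy: **$\mathcal M(N)=O(N)$ if and only if the input curve lies on a line.**

The mechanism is as follows. At large weights, the fastest neuron is the least saturated one, which is the neuron with the smallest $|h_i|$. Near a point of nonzero input curvature, the $h_i$ can approximate arbitrary quadratics. We construct $N$ increasing quadratics for which the smallest absolute value changes hands $\Omega(N\alpha(N))$ times.

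The double recursion in this construction is that of Hart and Sharir [8]. It was realized by line segments in [11], and by Shor in a simplified form and with quartic polynomials (see [10]). In our setting a curve cannot be cut off at will, since it must leave the competition through its own growth. Such constraints can be fatal: the Hart–Sharir sequences cannot occur in the zone of a circle in a line arrangement [12]. SM C shows how to meet them here.

The tails of the nonlinearity matter. For $\phi=\arctan$ on a circle, the derivative of a readout is a ratio whose numerator is a trigonometric polynomial of degree below $2N$. The Crofton formula then gives $\mathcal L^G\le4\pi N$. So two sigmoids with the same length bound can have different orders of curvature growth.

## 5 Discussion

Length and curvature obey different laws in a shallow network. Length is bounded by adding up the contributions of single neurons. Curvature is produced by competition between neurons, and its extremal behavior is that of an envelope of curves.

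The superlinear excess requires enormous widths, and our construction uses enormous weights. At realistic sizes the main message is the upper bound: one hidden layer supplies essentially a constant amount of turning per neuron.

Our bounds concern the hidden representation. Through the Crofton formula they also control readouts with independent centered Gaussian weights, but they do not cover a readout tuned to the layer. The exact order for the full circle remains open. Parts 2 and 3 of Theorem 3 suggest where to look, since the proof loses its factor only when neurons reverse direction along the curve.

# Supplementary Material

## A Derivation of the turnover bound

We first bound the integrand of (1) by the expectation of a weighted sum over pairs of neurons. We then bound the integral of that sum by turnovers. The random gains in the first step are those of priority sampling [13]. The second step adapts the Clarkson–Shor argument [14].

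### A.1 Curvature in terms of pairs of neurons

For almost every $\theta$, the map $\mathbf v$ is differentiable and $v_i=0$ implies $v_i'=0$. Fix such a $\theta$ with $\mathbf v\neq0$, and discard the zero coordinates. Put $u_i=|v_i|$ and $z_i=v_i'/v_i$. Then

$$
\|\hat{\mathbf v}'\|=\nu(z):=\min_{c\in\mathbb R}\frac{\big(\sum_i u_i^2(z_i-c)^2\big)^{1/2}}{\|u\|}.
$$

The function $\nu$ is a seminorm that vanishes on constant vectors.

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, with the same values used for all $\theta$. Define

$$
y_i=\frac{u_i}{\sqrt{U_i}},\qquad r_i=\#\{k:y_k\ge y_i\},\qquad
\Phi(z)=\sum_{i,j:\ 0<y_i<y_j}r_i^{-3/2}\,\frac{y_i}{y_j}\,|z_i-z_j|.
$$

We claim that

$$
\nu(z)\le60\,\mathbb E\,\Phi(z). \tag{3}
$$

Write $z$ as a constant plus the integral of the indicators of its level sets $\{i:z_i>a\}$. Under this decomposition $\nu$ is subadditive and $\Phi$ is additive. It therefore suffices to treat $z=\mathbf 1_S$, with $S$ and $S^c$ both nonempty.

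Both sides of (3) are invariant under scaling $u$, so take $\|u\|=1$. Choosing $c=0$ or $c=1$ gives

$$\nu(\mathbf 1_S)\le\mu:=\min(\|u_S\|,\|u_{S^c}\|).$$

We have $\mathbb P(y_i>a)=\min(1,u_i^2/a^2)$. Let $y_{(k)}$ be the $k$th largest value. A union bound over $k$-element sets gives

$$
\mathbb P\big(y_{(k)}>6/\sqrt k\big)\le\frac{(k/36)^k}{k!}\le(e/36)^k.
$$

Independence gives $\mathbb P(\max_{i\in S}y_i\le\|u_S\|/2)\le e^{-4}$, and the same holds for $S^c$. Hence, with probability at least $1-\frac{e}{36-e}-2e^{-4}>0.88$,

$$
y_{(k)}\le6/\sqrt k\ \text{ for all }k,\qquad \max_S y\ge\mu/2,\qquad \max_{S^c}y\ge\mu/2.
$$

The $y_i$ are almost surely distinct. One of $S$ and $S^c$ contains the largest value. Let $i$ index the largest value on the other side, and put $r=r_i\ge2$. All $r-1$ larger values lie on the side opposite to $i$. So on the event above,

$$
\Phi(\mathbf 1_S)\ge r^{-3/2}\,\frac\mu2\sum_{k=1}^{r-1}\frac{\sqrt k}{6}
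\ge\frac{\mu}{18}\Big(\frac{r-1}{r}\Big)^{3/2}\ge\frac{\mu}{51}.
$$

Since $0.88/51>1/60$, this proves (3).

### A.2 Pairs of neurons in terms of turnover

Now fix the $U_i$ and let $\theta$ vary. For $\rho\in(0,1)$, a *$\rho$-crossing* is a triple $(\theta,i,j)$, with $\theta$ interior, such that:

- $\mathbf v$ is differentiable at $\theta$;
- $y_i=\rho y_j>0$ at $\theta$;
- $(y_i/y_j)'\ne0$ at $\theta$.

Its *rank* is $r_i(\theta)\ge2$. Since $|(y_i/y_j)'|=(y_i/y_j)|z_i-z_j|$, the one-dimensional area formula gives

$$
\int\Phi\,d\theta=\int_0^1d\rho\sum_{\rho\text{-crossings}}(\text{rank})^{-3/2}. \tag{4}
$$

Fix $\rho$ and $k\ge2$, and let $n_k$ count the $\rho$-crossings of rank at most $k$. Independently colour each neuron red with probability $1/(2k)$, colour it blue with probability $1/(2k)$, and otherwise discard it. Let $A$ be the set of coloured neurons. Give a red neuron $l$ the gain $U_l^{-1/2}$, and a blue neuron $l$ the gain $\rho U_l^{-1/2}$.

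Say that a crossing $(\theta,i,j)$ *survives* if $i$ is red, $j$ is blue, and every other neuron with $y_l\ge y_i$ at $\theta$ is discarded. For rank at most $k$, this has probability at least

$$
\frac1{4k^2}\Big(1-\frac1k\Big)^{k-2}\ge\frac1{4ek^2}.
$$

At a surviving crossing, exactly $i$ and $j$ attain the largest scaled speed, and they cross transversally. So one of them wins just before $\theta$ and the other wins just after. Distinct surviving crossings occur at distinct values of $\theta$. Their number is therefore at most the turnover, which is at most $\beta|A|$.

Since $\mathbb E|A|=N/k$, taking expectations gives $n_k\le4e\beta kN$. Summation by parts now yields

$$
\sum_{\rho\text{-crossings}}(\text{rank})^{-3/2}
=\sum_{k\ge2}n_k\big(k^{-3/2}-(k+1)^{-3/2}\big)
\le6e\beta N\sum_{k\ge2}k^{-3/2}\le26.5\,\beta N.
$$

Together with (3), (4) and Tonelli's theorem, this proves Theorem 1. ∎

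### A.3 The rule of signs and its sharpness

Concatenating sequences on disjoint alphabets shows that $\lambda_s$ is superadditive. Hence

$$
\lambda_s(n)/n\le2\lambda_s(N)/N\qquad(1\le n\le N). \tag{5}
$$

Under the hypothesis of Theorem 2, a sequence of winners has no alternation of length $s+2$. The turnover is thus at most $\lambda_s(|A|)$, and Theorem 1 applies with $\beta=2\lambda_s(N)/N$.

For sharpness, take an extremal sequence $a_1,\dots,a_T$ with $T=\lambda_s(N)$. It uses every symbol. Let $n_i$ be the position where $i$ first appears.

At stage $n$, order the symbols as follows. Those with $n_i>n$ go on top, with larger $n_i$ higher. The others go below, with the most recently seen highest. Let $\pi_n(i)\in\{1,\dots,N\}$ be the height of $i$ in this order. For a large $K$, define $v_i=e^{\ell_i}$ on $[0,T]$ by

$$
\ell_i(0)=-K^{n_i-1/2},\qquad \ell_i'=K^n\pi_n(i)\ \text{ on }(n-1,n).
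$$

As $K\to\infty$, we have $\ell_i(n)=K^n(\pi_n(i)+o(1))$ if $n_i\le n$, and $\ell_i(n)<0$ otherwise. So $\hat{\mathbf v}(n)$ tends to the basis vector $\mathbf e_{a_n}$, and $\mathcal L^G\ge\frac\pi2(T-1)-o(1)$.

It remains to check the hypothesis. If $n_i<n_j$, then $j$ stays above $i$ until $i$ reappears after $j$. From then on their order flips once per alternation, so it flips at most $s-1$ times in all. Thus $\ell_i-\ell_j$ has at most $s$ strictly monotone pieces, and takes each value at most $s$ times. ∎

## B Upper bounds on the curvature of shallow representations

The hypotheses of Theorems 1 and 2 are invariant under gains, so every argument in this section allows them. We discard constant neurons throughout.

### B.1 General nonlinearities and curves

A Pfaffian $\phi$ and an analytic curve on a compact interval are definable in the Pfaffian closure of $\mathbb R_{\rm an}$, which is o-minimal [15]. The sets $\{\theta:|v_i|>g|v_j|\}$ form a single definable family, parametrized by two weight vectors, two biases and $g$. In an o-minimal structure, such a family has a uniformly bounded number of connected components. So the hypothesis of Theorem 2 holds with some $s=s(\phi,\mathbf x^0)$. This proves part 4 of Theorem 3.

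### B.2 Removing bounded factors

Suppose $v_i=m_iw_i$, where all functions are locally Lipschitz and $1\le m_i\le M$. Then $\|\mathbf v\|\ge\|\mathbf w\|$, and for every $c$,

$$\|\mathbf v'-c\mathbf v\|\le M\|\mathbf w'-c\mathbf w\|+\|\mathbf v\|\max_i|(\log m_i)'|.$$

Dividing by $\|\mathbf v\|$, minimizing over $c$ and integrating gives

$$
\mathcal L^G(\mathbf v)\le M\,\mathcal L^G(\mathbf w)+\sum_i\int|(\log m_i)'|\,d\theta. \tag{6}
$$

For $\tanh$, we have $\phi'(h)=m(h)e^{-2|h|}$ with $m(h)=4/(1+e^{-2|h|})^2\in[1,4]$. This factor is monotone in $|h|$. On a line or a circle, $|h_i|$ has at most five monotone pieces. So, at the cost of a constant factor and an additive $O(N)$, we may replace $\mathbf v$ by

$$
w_i=h_i'\,e^{-2|h_i|}. \tag{7}
$$

On a line, $h_i=a_i\theta+b_i$. If $|a_i|\ge|a_j|$, then $|h_i|-|h_j|$ is nonincreasing before the zero of $h_i$ and nondecreasing after it. Hence Theorem 2 applies to $\mathbf w$ with $s=2$. This proves part 1.

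### B.3 Counting turnover on a circle

A *piece* is a function of the form

$$\log|\sin(\theta-a)|+c_0+c_1\cos\theta+c_2\sin\theta,$$

restricted to an open interval on which $\sin(\theta-a)\ne0$. Outside that interval we give it the value $-\infty$. We call $a$ modulo $\pi$ its *phase*.

**Lemma 1.** *On their common interval, two pieces of different phases agree at no more than three points. Two pieces of the same phase either coincide there or agree at no more than two points.*

*Proof.* Let $F$ be their difference. For equal phases, $F$ is a trigonometric polynomial of degree one, which gives the claim.

For different phases $a$ and $\tilde a$, put $G(y)=2y^3+3y$. Direct differentiation gives

$$
F'''+F'=G(\cot(\theta-a))-G(\cot(\theta-\tilde a)).
$$

This never vanishes, because $G$ is strictly increasing. With $\omega=\sin(\theta-a)$, we have $\big(\omega^2(F'/\omega)'\big)'=\omega\,(F'''+F')$. Three applications of Rolle's theorem exclude four zeros of $F$. ∎

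Say that a family of pieces has *order $s$* if, for any two of its members, the larger of the two changes at most $s$ times.

**Lemma 2.** *Suppose that each $\log|w_i|$ is, off a finite set, a maximum of pieces. Suppose the pieces are divided into at most four families, each containing at most three pieces per neuron. Assume that each family has order $s$ for all gains under which no two pieces coincide on an interval, and that overlapping pieces of one neuron have different phases. Then $\mathcal L^G(\mathbf w)=O(\lambda_s(3N))$.*

*Proof.* Fix a set $A$ of $n$ neurons, gains, and finitely many points with winners. The winners are stable under small changes of the gains and of the points. We may therefore assume that no two pieces coincide on an interval, and that the points avoid any given finite set.

Within one family, the successive largest pieces form a sequence with no alternation of length $s+2$. Cut the domain wherever the largest piece of some family changes, and at the endpoints of all pieces. This makes $O(\lambda_s(3n))$ intervals.

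On each interval at most four pieces compete, one from each family. By Lemma 1 they cross at most $18$ times. The turnover is therefore $O(\lambda_s(3n))$. Now apply (5) and Theorem 1. ∎

**The quarter circle.** Here $h_i'=W_{i1}\cos\theta+W_{i2}\sin\theta$, with both terms nonnegative. The ratio of this sum to its larger term lies in $[1,2]$ and has at most two monotone pieces. By (6), we may replace (7) by

$$
w_i=\max(W_{i1}\cos\theta,\ W_{i2}\sin\theta)\,e^{-2|h_i|}.
$$

Each $\log w_i$ is the maximum of at most four pieces, indexed by the choice of cosine or sine and by the sign of $h_i$. We use this index to define the four families.

Pieces in one family have the same phase. Because each $h_i$ is increasing, their intervals also share an endpoint of the quarter circle. The larger of two such pieces changes at most twice on their overlap, and at most once at the other end of the overlap. So each family has order $3$. Lemma 2 and (2) prove part 2.

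**The full circle.** Here $h_i=\varrho_i\cos(\theta-\theta_i)+b_i$. Cut the real line at the critical points of $h_i$. Cut each resulting half period once more, at the zero of $h_i$ if it has one in the interior, and otherwise at its midpoint. On each part, the function $\log|w_i|$ from (7) is a piece.

Call a piece *left* if it begins at a critical point, and *right* if it ends at one. At most three pieces of each kind per neuron meet $(0,2\pi)$.

Consider two overlapping left pieces that begin at $a<\tilde a$. The second tends to $-\infty$ as $\theta\downarrow\tilde a$. So the first is larger from $a$ until just after $\tilde a$, and no change occurs where the overlap begins. There are at most three changes inside the overlap, by Lemma 1, and at most one at its end.

If $a=\tilde a$, there are at most two changes inside the overlap and one at its end. Disjoint pieces give one change. Hence the left pieces have order $4$, and by reflection so do the right pieces. Lemma 2 and (2) prove part 3. ∎

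## C Construction of layers with superlinear curvature

### C.1 A recursion for ramps

A *ramp* is a function

$$q(t)=\sigma-ae^{-t}+\eta e^t,\qquad \sigma,a,\eta>0.$$

Translates of ramps are ramps, and $|q(t)|\to\infty$ as $t\to\pm\infty$. An *ideal ramp* has $\eta=0$ instead, and we call $\sigma$ its *plateau*.

Define $f(0,m)=1$, and $f(k,0)=2$ for $k\ge1$. For $k,m\geq1$, set

$$
f(k,m)=f'\cdot f(k-1,f'),\qquad\text{where } f'=f(k,m-1).
$$

In this section primes on $f$, $L$, $\sigma$ and $\mathcal F$ are labels, not derivatives. Note that $f(k,m)\ge2$ whenever $k\ge1$.

**Lemma 3.** *Let $k,m\ge0$ and $L,\varepsilon>0$, and write $f=f(k,m)$. Let $P_1,\dots,P_m$ be ideal ramps with plateaus $\sigma_i$, and let thresholds $\sigma_\pm$ satisfy*

$$0<\sigma_-<\sigma_1<\dots<\sigma_m<\sigma_+.$$

*Then there exist $mf$ ramps, divided into $f$ blocks $(q_{j,1},\dots,q_{j,m})$, together with windows $[p_j-L,p_j+L]$ and at least $kmf/2$ compact test intervals. The windows and test intervals have pairwise disjoint interiors, and:*

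*(a) on window $j$, $|q_{j,i}(t)-P_i(t-p_j)|<\varepsilon$ for every $i$;*

*(b) on window $j$, every ramp outside block $j$ has $|q|>\sigma_-$;*

*(c) at each endpoint of a test interval, $\min_q|q|$ is below $\sigma_+$ and is attained by a unique ramp, and the two endpoints have different minimizers.*

*Proof.* We use induction on $k$ and, for fixed $k$, on $m$. For $k=0$, take one block $q_{1,i}=P_i+\eta e^t$ with $p_1=0$ and $\eta$ small. For $k\ge1$ and $m=0$, take two disjoint windows and no ramps. Now let $k,m\ge1$.

**The inner family.** Choose $\sigma'\in(\sigma_{m-1},\sigma_m)$, reading $\sigma_0$ as $\sigma_-$. Choose $L'\ge L$ such that $|P_m(t)|>\sigma'$ whenever $|t|\ge L'$. This is possible because $P_m\to\sigma_m$ on the right and $P_m\to-\infty$ on the left.

Apply the case $(k,m-1)$ to $P_1,\dots,P_{m-1}$, with thresholds $(\sigma_-,\sigma')$ and parameters $L',\varepsilon$. Call the result $\mathcal F'$. It has $f'$ windows, centred at points $p_j$.

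**Completing its blocks.** Write $P_m(t-p_j)=\sigma_m-c_je^{-t}$. The $c_j$ are positive and distinct. For $\delta>0$, define

$$
\gamma_j(t)=\sigma_m+\delta c_j^2-c_je^{-t},\qquad t_j=-\log(2\delta c_j).
$$

Then

$$
\gamma_i(t_j)=\sigma_m-\delta c_j^2+\delta(c_i-c_j)^2. \tag{8}
$$

For small enough $\delta$, the following hold.

- (i) We have $|\gamma_j(t)-P_m(t-p_j)|<\varepsilon$. Also $|\gamma_j|>\sigma'$ on every other window and every test interval of $\mathcal F'$, by compactness and the choice of $L'$.
- (ii) At $t_j$, the function $\gamma_j$ is the unique minimizer of $|\gamma_i|$, and $|\gamma_j(t_j)|<\sigma_m$. This follows from (8).
- (iii) The points $t_j$ lie to the right of all windows and test intervals of $\mathcal F'$. At these points every ramp of $\mathcal F'$ has $|q|>\sigma_+$. Both facts hold because $t_j\to\infty$ as $\delta\to0$.
- (iv) The $\gamma_j$ are ideal ramps with distinct plateaus in $(\sigma_m,\sigma_+)$.

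**The outer family.** Choose $L^*$ such that $(-L^*,L^*)$ contains the $t_j$ and all windows and test intervals of $\mathcal F'$. Take it large enough that every ramp of $\mathcal F'$ has $|q(t)|>\sigma_+$ for $|t|\ge L^*$. Choose $\varepsilon^*$ so small that (i) and (ii) survive, on $[-L^*,L^*]$, any perturbation of the $\gamma_j$ of size less than $\varepsilon^*$.

Apply the case $(k-1,f')$ to the $\gamma_j$, ordered by plateau, with thresholds $(\sigma_m,\sigma_+)$ and parameters $L^*,\varepsilon^*$. This gives a family $\mathcal F^*$ with $f^*=f(k-1,f')$ windows.

**Assembly.** For each window of $\mathcal F^*$, with centre $p$, add a copy of $\mathcal F'$ translated by $p$. To block $j$ of this copy, append the ramp of the outer block that approximates $\gamma_j(\cdot-p)$. This produces $f'f^*=f$ blocks of size $m$. Give them the windows $[p+p_j-L,\ p+p_j+L]$.

We use three kinds of test interval:

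- those of $\mathcal F^*$;
- the translated test intervals of each copy;
- in each outer window, the $f'-1$ intervals between consecutive points of $\{p+t_j\}$.

All windows and test intervals have disjoint interiors, by induction and (iii).

**Verification.** Outside the interior of its own outer window, every ramp of a copy has $|q|>\sigma_+$. So the test intervals of $\mathcal F^*$ retain (c).

Inside an outer window, the ramps of other copies and of other outer blocks all have $|q|>\sigma_m$. Properties (a) and (b) then follow from the inner family and (i). The inner test intervals retain (c), because their minima are below $\sigma'$ and (i) applies. The new test intervals satisfy (c) by (ii) and (iii).

Finally, since $f'\ge2$, the number of test intervals is at least

$$
f^*\,\frac{k(m-1)f'}2+\frac{(k-1)f'f^*}2+f^*(f'-1)\ \ge\ \frac{kmf}2. \qquad∎
$$

### C.2 The size of the construction

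Put $n_k(m)=mf(k,m)$, and let a superscript in parentheses denote iteration. Then $n_1(m)=2m$ and $n_k(m)=m\,n_{k-1}^{(m)}(2)$. We claim that

$$4n_k(m)\le A_k(4m)\qquad(k,m\ge1).$$

For $k=1$ this is an equality. For $k\ge2$, the bounds $n_{k-1}(x)\ge2x$ and $m\le2^{m-1}$ give $n_k(m)\le n_{k-1}^{(2m-1)}(2)$. By induction and $A_k(3)\ge8$,

$$
4n_k(m)\le A_{k-1}^{(2m-1)}(8)\le A_k(2m+2)\le A_k(4m).
$$

Now suppose $k=\alpha(N)-1\ge4$. Lemma 3 with $m=1$ uses $n=n_k(1)\le A_k(k)<N$ ramps. Take $\lfloor N/n\rfloor$ translates of this family, far enough apart that each has $|q|>\sigma_+$ on the test intervals of the others. We obtain between $N/2$ and $N$ ramps, with at least $kN/4$ test intervals satisfying (c).

### C.3 From ramps to neurons

An analytic curve that is not contained in a line has an interior point $\theta_0$ at which its velocity and acceleration are independent. So there are affine functions $X$ and $Y$ of the input which satisfy, along the curve at $\theta_0+u$,

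$$
X=u+O(u^2),\qquad Y=u^2+O(u^3).
$$

On the quarter circle we instead take $\theta_0=0$, $X=\sin u$ and $Y=2-2\cos u$. These two functions have nonnegative weights.

To each ramp $q_i=\sigma_i-a_ie^{-t}+\eta_ie^t$, assign a neuron with input

$$
h_i=\Lambda H_i,\qquad H_i=\sigma_iX/\epsilon+\eta_iY/\epsilon^2-a_i.
$$

Give any remaining neurons zero weights.

Set $\theta=\theta_0+\epsilon e^t$. As $\epsilon\to0$, the function $H_i$ converges to $e^tq_i(t)$ in $C^1$ on compact sets of $t$. This limit has positive derivative. Fix $\epsilon$ small enough that $H_i'>0$ on all test intervals, and that the unique minimizers in (c) are also the unique minimizers of $|H_i|$.

At an endpoint with minimizer $i$, for every $j\ne i$,

$$
\frac{v_j}{v_i}=\frac{H_j'}{H_i'}\cdot\frac{\operatorname{sech}^2(\Lambda H_j)}{\operatorname{sech}^2(\Lambda H_i)}\longrightarrow0\qquad(\Lambda\to\infty).
$$

Hence $\hat{\mathbf v}\to\mathbf e_i$ at that endpoint. The velocity does not vanish on any test interval, so each test interval contributes at least $\pi/2-o(1)$ to (1). Therefore

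$$
\mathcal M(N)\ge\frac\pi8\,N\big(\alpha(N)-1\big)\qquad\text{whenever }\alpha(N)\ge5.
$$

Finally, on any nonconstant analytic curve, choose a subarc on which some input coordinate $X$ has nonzero derivative. Choose distinct points $\theta_1,\dots,\theta_N$ on this subarc, and set $h_i=\Lambda\,(X-X(\theta_i))$. These weights are nonnegative. The same limit gives $\hat{\mathbf v}(\theta_i)\to\pm\mathbf e_i$, so $\mathcal M(N)\ge\frac\pi2(N-1)$. This bound also covers the case $\alpha(N)\le4$, and completes the proof of Theorem 4. ∎
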